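\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\re}{\downarrow}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\bt}[1]{\stackrel{#1}{\bowtie}}

\begin{document}

\title{Ultrametric matrices and projectors of rank one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\sc Abstract}
\end{center}
{\em\small An elementary proof is given of the decomposition, due to B\'antay
and Zala, of the space of replica order parameters into irreducible
representations of the residual symmetry group. It applies to an integer number
of replicas and any finite number of symmetry breaking steps, with successive
block sizes in ratio at least four; the changes for ratios two and three are
also determined. A single projector of rank one takes the place of characters,
branching laws and Clifford theory.}

\section{Introduction}

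In the replica treatment of a disordered system, the free energy is a function
of a symmetric $n\times n$ matrix $q_{\alpha\beta}$ with vanishing diagonal,
and it is unchanged when the $n$ replicas are permuted. A saddle-point may have
less symmetry than the free energy. The permutations that survive then
constrain the spectrum of fluctuations around it.

Parisi's saddle-points \cite{parisi} are specified by integers
$p_0=n,\,p_1,\ldots,p_R,\,p_{R+1}=1$ whose ratios $m_r=p_r/p_{r+1}$ are again
integers. As in \cite{tdk,bz}, we assume
\begin{equation}
m_r\geq 4\qquad(r=0,1,\ldots,R),
\label{ratios}
\end{equation}
leaving the ratios 2 and 3 to Appendix \ref{small}. For each $k$, cut
$\{1,\ldots,n\}$ into intervals of length $p_k$, the \emph{blocks of level
$k$}. A block of level $r\leq R$ consists of $m_r$ blocks of level $r+1$, its
\emph{children}. The \emph{overlap} $\alpha\cap\beta$ is the largest level of a
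block containing both $\alpha$ and $\beta$, and the entries of a Parisi matrix
depend on this number only. The residual symmetry group $H$ consists of the
permutations that preserve overlaps, or equivalently that map blocks onto
blocks:
\begin{equation}
H\cong S_{m_R}\wr S_{m_{R-1}}\wr\cdots\wr S_{m_0}.
\end{equation}

The Hessian at such a point commutes with $H$, and operators with this property
are called ultrametric. For $R=0$ their spectrum goes back to de Almeida and
Thouless \cite{at}. For general $R$, Temesv\'ari, De Dominicis and Kondor
\cite{tdk}, building on \cite{kd}, reduced them to blocks of sizes $R+1$ and
$1$ by an explicit change of basis. The replica Fourier transform
\cite{dct,ps,cd} shortens that calculation, starting from a classification of
the relative positions of four replicas.

B\'antay and Zala \cite{bz} explained the block structure by decomposing the
space of order parameters into irreducible representations (irreps) of $H$.
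They found $R+2$ irreps of multiplicity $R+1$, all other constituents having
multiplicity one, and listed these irreps with their dimensions. Their
derivation adds one symmetry breaking step at a time, using Clifford theory,
branching laws and character values. There are also general theories of such
decompositions. Ceccherini-Silberstein, Scarabotti and Tolli \cite{cst} showed
that the actions of $H$ on varieties of spherically homogeneous subtrees are
multiplicity free; the pairs of replicas with a fixed overlap form such a
variety. Scarabotti \cite{sc26} has recently decomposed a wide class of
permutation representations of wreath products by means of Clifford theory.

Our purpose is to prove the theorem of B\'antay and Zala, stated in full in
(\ref{main}) and Table \ref{tab}, by linear algebra and for all $R$ at once. We
write order parameters as quadratic polynomials. One signed average then proves
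every irreducibility and inequivalence statement, and multiplying out one
product gives completeness and the dimensions. The idea of deducing
irreducibility from a signed sum of rank one is borrowed from James's submodule
theorem for Specht modules \cite[\S4]{james}. Trivial and alternating
representations of subgroups also underlie Scarabotti's construction of all
irreps of tree automorphism groups \cite{sc24}. The invariant subspaces that we
reach, and their labels, are those of \cite{tdk}.

\section{Ultrametric matrices and quadratic forms}
\label{forms}

Introduce commuting variables $x_1,\ldots,x_n$, and identify the matrix $q$
with the polynomial $\sum_{\alpha<\beta}q_{\alpha\beta}x_\alpha x_\beta$. The
space of linear forms and the space of order parameters are
\begin{equation}
V=\spn\{x_\alpha\},\qquad \cQ=\spn\{x_\alpha x_\beta:\alpha<\beta\}.
\end{equation}
We use complex coefficients and declare the monomials orthonormal. (All the
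arguments of Section \ref{dec} hold over the reals as well.) Permutations act
unitarily on both spaces through $x_\alpha\mapsto x_{\pi(\alpha)}$. Let $D$
denote the representation of $S_n$ on $\cQ$, and $D\re H$ its restriction to
$H$.

An ultrametric matrix is an operator $M$ on $\cQ$ commuting with $D(\pi)$ for
all $\pi\in H$. By Schur's lemma, an irrep that occurs $\mu$ times in $D\re H$
contributes to $M$ a block of size $\mu$, repeated as many times as the
dimension of the irrep. To recognize irreps we shall use the following
criterion.

\begin{quote}
\emph{Let $X$ be a finite-dimensional unitary representation of $H$, and let
$0\neq w\in X$. Suppose that some linear combination $E$ of elements of $H$
acts on $X$ as the orthogonal projector onto the line through $w$. Then the
span $W$ of the orbit of $w$ is irreducible and has multiplicity one in $X$.}
\end{quote}

Indeed, let $U\neq0$ be an invariant subspace of $W$. If $U$ were orthogonal to
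$w$, it would be orthogonal to the whole orbit of $w$, and so to itself. Hence
$w\in EU\subseteq U$, and $U=W$. Moreover, each copy of $W$ in a decomposition
of $X$ contributes one to the rank of $E$, so there is only one copy.

We also need the homogeneity of the set of replicas: \emph{if two lists
$\alpha_1,\ldots,\alpha_t$ and $\beta_1,\ldots,\beta_t$ have the same mutual
overlaps, then some $\pi\in H$ sends each $\alpha_i$ to $\beta_i$.} To see
this, build $\pi$ level by level. Once the image of a block is chosen, its
children may be matched with those of the image in any way. Two of the
$\alpha_i$ lie in the same child exactly when the corresponding $\beta_i$ do,
so we can always match the child containing $\alpha_i$ with the child
containing $\beta_i$.

\section{The decomposition of $D\re H$}
\label{dec}

We begin with the splitting of $\cQ$ in the absence of symmetry breaking. We
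then construct the irreps for arbitrary $R$, and finally show that they fill up
$\cQ$.

\subsection{The $R=0$ case}
\label{r0}

This is the classical splitting of \cite{at}. Since it will be reused with
other variables, we call the variables $y_1,\ldots,y_m$, where $m\geq3$, and
their sum $y$. Let $T$ be the span of the products $(y_a-y_b)(y_c-y_{c'})$ with
four distinct indices. We claim that
\begin{equation}
\spn\{y_iy_j:i<j\}=\spn\{(y-y_j)y_j\}\oplus T,\qquad
\dim T=\tfrac12m(m-3).
\label{rs}
\end{equation}

The coefficient of $y_ay_b$ in $\sum_jf_j(y-y_j)y_j$ is $f_a+f_b$. Because
\begin{equation}
2f_a=(f_a+f_b)+(f_a+f_c)-(f_b+f_c),
\label{triangle}
\end{equation}
the $m$ polynomials $(y-y_j)y_j$ are independent. Their orthogonal complement
consists of the matrices $q$ with zero row sums, and it contains $T$.

Suppose that such a $q$ is also orthogonal to $T$. Then, for fixed $a\neq b$,
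the difference $q_{ac}-q_{bc}$ is the same for all $c\neq a,b$. Its sum over
these $c$ is a difference of two row sums, so $q_{ac}=q_{bc}$. The off-diagonal
entries of each column are thus equal, and since they add up to zero, $q=0$.
This proves (\ref{rs}).

\subsection{The irreps for arbitrary $R$}
\label{irreps}

For a block $A$ put $x_A=\sum_{\alpha\in A}x_\alpha$. By a \emph{dipole of
level $k$}, where $1\leq k\leq R+1$, we mean a linear form
\begin{equation}
d=x_A-x_{A'},
\end{equation}
with $A,A'$ distinct children of one block of level $k-1$. Its support is
$A\cup A'$, and we write $d_\alpha\in\{0,\pm1\}$ for its coefficients. Let
$V_k$ be the span of the dipoles of level $k$, and let $V_0$ be the line
through $x_1+\cdots+x_n$.

For a block $B$ of level $r$, let $V(B)$ be the space of linear forms in the
variables of $B$, and $V_k(B)$, for $k>r$, the span of the dipoles of level $k$
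supported in $B$. Within $B$, these dipoles span the orthogonal complement of
the sums $x_A$ of level $k-1$ in the span of those of level $k$. Therefore
\begin{equation}
V(B)=\spn\{x_B\}\oplus\bigoplus_{k=r+1}^{R+1}V_k(B),\qquad
\dim V_k(B)=p_r\delta_k,\qquad
\delta_k=\frac1{p_k}-\frac1{p_{k-1}}.
\label{linear}
\end{equation}
For $r=0$ this is the well-known decomposition
$V=V_0\oplus\cdots\oplus V_{R+1}$.

A \emph{quadrupole} is a product $de\in\cQ$ of two dipoles with disjoint
supports. Let their levels be $k\leq l$. The replicas in the support of $d$
share their blocks of level less than $k$, and their other blocks lie inside
the support. An outside replica therefore has one and the same overlap, less
than $k$, with all of them. Arguing likewise for $e$, we see that all overlaps
between the two supports have a common value $r$. We call $(r;k,l)$ the
\emph{type} of the quadrupole. It satisfies
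\begin{equation}
0\leq r<k\leq l\leq R+1,
\label{types}
\end{equation}
and by (\ref{ratios}) every such type occurs. Let $W_{r;k,l}$ be the span of
the quadrupoles of type $(r;k,l)$.

Pick one replica from each of the four blocks of a quadrupole. Their mutual
overlaps are $k-1$, $l-1$ and four times $r$. By homogeneity, the quadrupoles
of a given type form a single orbit of $H$. So do the dipoles of a given level.

Now comes the main step. For a dipole $d=x_A-x_{A'}$ of level $k$, let $H_d$ be
the subgroup of $H$ fixing every replica outside $A\cup A'$. It is transitive
on $A\cup A'$. Each of its elements either preserves $A$ and $A'$ or exchanges
them, and we set $\varepsilon(\pi)=+1$ or $-1$ accordingly. Define
\begin{equation}
E_d=\frac1{|H_d|}\sum_{\pi\in H_d}\varepsilon(\pi)\,\pi .
\end{equation}
The signs add up to zero, so $E_d$ annihilates every monomial with no index in
the support of $d$. If $\alpha$ lies in the support, then $\pi(\alpha)$ runs
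uniformly over it, and $\varepsilon(\pi)=d_\alpha d_{\pi(\alpha)}$. Thus for
every $\alpha$
\begin{equation}
E_d\,x_\alpha=\frac{d_\alpha}{2p_k}\,d ,
\label{proj1}
\end{equation}
which says that $E_d$ acts on $V$ as the orthogonal projector onto $d$.

For a quadrupole $de$ the operators $E_d$ and $E_e$ commute, as they move
disjoint sets of variables. Their product therefore annihilates a monomial of
$\cQ$ unless it has an index in each support. If $\alpha$ is in the support of
$d$ and $\beta$ in that of $e$, then (\ref{proj1}) gives
\begin{equation}
E_dE_e\,(x_\alpha x_\beta)=(E_dx_\alpha)(E_ex_\beta)
=\frac{d_\alpha e_\beta}{4p_kp_l}\,de .
\label{proj2}
\end{equation}
Here $d_\alpha e_\beta$ is the coefficient of $x_\alpha x_\beta$ in $de$, and
$4p_kp_l=\|de\|^2$. So $E_dE_e$ acts on the whole of $\cQ$ as the orthogonal
projector onto $de$.

The criterion of Section \ref{forms} now shows that \emph{each $V_k$ with
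$k\geq1$ is irreducible and occurs once in $V$, and each $W_{r;k,l}$ is
irreducible and occurs once in $\cQ$.} In particular $V_0,\ldots,V_{R+1}$ are
pairwise inequivalent.

\subsection{Completeness and dimensions}
\label{complete}

For $r=0,\ldots,R$ define a linear map $J_r:V\to\cQ$, commuting with $H$, by
\begin{equation}
J_r\,x_\alpha=\sum_{\beta:\ \alpha\cap\beta=r}x_\alpha x_\beta .
\end{equation}
If $\alpha\cap\beta=r$, the coefficient of $x_\alpha x_\beta$ in $J_rf$ is
$f_\alpha+f_\beta$. Since $m_r\geq3$, every replica belongs to a triple with
mutual overlaps $r$, and (\ref{triangle}) shows that $J_r$ is injective.

Fix a block $B$ of level $r\leq R$, with children $C_1,\ldots,C_m$, where
$m=m_r$. Let $\cQ(B)$ be spanned by the monomials $x_\alpha x_\beta$ with
$\alpha$ and $\beta$ in different children of $B$. Every monomial of $\cQ$
belongs to exactly one such space, so $\cQ=\bigoplus_B\cQ(B)$. By
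(\ref{linear}),
\[
V(C_i)=\spn\{y_i\}\oplus Z_i,\qquad\text{where}\quad y_i=x_{C_i},\quad
Z_i=\bigoplus_{k>r+1}V_k(C_i).
\]
For two spaces $U,U'$ of linear forms in disjoint sets of variables, the span
$UU'$ of the products is a copy of $U\otimes U'$. We may therefore multiply
out:
\begin{align}
\cQ(B)&=\bigoplus_{i<j}V(C_i)V(C_j)\notag\\
&=\spn\{y_iy_j:i<j\}\ \oplus\ \bigoplus_j\spn\{y_i:i\neq j\}\,Z_j\
\oplus\ \bigoplus_{i<j}Z_iZ_j .
\end{align}
Split the first term by (\ref{rs}). In the second, use
\[
\spn\{y_i:i\neq j\}=\spn\{x_B-y_j\}\oplus Y_j,\qquad
Y_j=\spn\{y_a-y_b:a,b\neq j\},
\]
where $\dim Y_j=m-2$. On $V(C_j)$ the map $J_r$ is multiplication by $x_B-y_j$.
The polynomials $(x_B-y_j)y_j$ and the spaces $(x_B-y_j)Z_j$ thus make up
$J_rV(B)$, and
\begin{equation}
\cQ(B)=J_rV(B)\oplus T\oplus\bigoplus_jY_jZ_j\oplus\bigoplus_{i<j}Z_iZ_j .
\label{block}
\end{equation}
Sorting the $Z_i$ by level breaks up the last three terms into one piece for
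each type $(r;k,l)$:
\begin{equation}
\renewcommand{\arraystretch}{1.4}
\begin{array}{lll}
\text{\em type}&\text{\em piece}&\text{\em dimension}\\
r+1=k=l\quad&T&\frac12m(m-3)\\
r+1=k<l&\bigoplus_jY_jV_l(C_j)&m(m-2)\,p_{r+1}\delta_l\\
r+1<k=l&\bigoplus_{i<j}V_k(C_i)V_k(C_j)\quad&
  \frac12m(m-1)\,p_{r+1}^2\delta_k^2\\
r+1<k<l&\bigoplus_{i\neq j}V_k(C_i)V_l(C_j)&
  m(m-1)\,p_{r+1}^2\delta_k\delta_l .
\end{array}
\label{pieces}
\end{equation}
Each piece is precisely the span of the quadrupoles of its type supported in
$B$. Indeed, a dipole in $B$ is some $y_a-y_b$ if its level is $r+1$, and
otherwise lies within one child. Two dipoles in $B$ form a quadrupole of
overlap $r$ exactly when no child meets both supports.

Every quadrupole of overlap $r$ is supported in one of the $n/p_r$ blocks of
level $r$. Summing over these blocks turns $J_rV(B)$ into $J_rV\cong V$, and
the pieces (\ref{pieces}) into the spaces $W_{r;k,l}$. Summing also over $r$,
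and recalling Section \ref{irreps}, we have proved the theorem of B\'antay and
Zala:

\begin{quote}
\emph{For every $R\geq0$ and all block sizes satisfying (\ref{ratios}),}
\begin{equation}
\cQ=\bigoplus_{r=0}^R\ \bigoplus_{k=0}^{R+1}J_rV_k\ \oplus
\bigoplus_{0\leq r<k\leq l\leq R+1}W_{r;k,l},\qquad J_rV_k\cong V_k .
\label{main}
\end{equation}
\emph{The $V_k$ and the $W_{r;k,l}$ are pairwise inequivalent irreps of $H$,
whose dimensions and multiplicities in $D\re H$ are given in Table \ref{tab}.}
\end{quote}

\begin{table}[ht]
\small
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{|l|l|l|l|l|}\hline
\text{\em Family}&\text{\em Irrep}&\text{\em Symbol in \cite{bz}}&
\text{\em Multiplicity}&\text{\em Dimension}\\ \hline
\mathrm L&V_0&s&R+1&1\\ \hline
\mathrm A&V_k\ \ (k\geq1)&v_k'&R+1&n\delta_k\\ \hline
\mathrm R_1&W_{r;r+1,r+1}&t_{r+1}'&1&
  \frac n2(p_r-3p_{r+1})/p_{r+1}^2\\ \hline
\mathrm R_2&W_{r;r+1,l}\ \ (l>r+1)&v_l'v_{r+1}'&1&
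  n(p_r/p_{r+1}-2)\,\delta_l\\ \hline
\mathrm R_3&W_{r;k,k}\ \ (k>r+1)&v_k'\bt{r+1}v_k'&1&
  \frac n2(p_r-p_{r+1})\,\delta_k^2\\
&W_{r;k,l}\ \ (l>k>r+1)&v_l'\bt{r+1}v_k'&1&
  n(p_r-p_{r+1})\,\delta_k\delta_l\\ \hline
\end{array}
\]
\caption{The irreps occurring in $D\re H$. Here $0\leq r\leq R$,
$k,l\leq R+1$ and $\delta_k=1/p_k-1/p_{k-1}$.}
\label{tab}
\end{table}

The third column translates our notation into that of \cite{bz}, and is
verified in Appendix \ref{names}. In it, $v_{R+1}'$ and $t_{R+1}'$ stand for
$v_R$ and $t_R$, and $v_R\bt{R}v_R$ stands for $v_R^2$. With these conventions
our six rows cover the twelve rows of Table 1 of \cite{bz}. The dimensions
agree once some misprinted indices in the arXiv version of that table are
corrected: $i$ and $j$ are interchanged in the dimension of $v_i'v_j'$, and so
are $j$ and $k$ in the dimensions of the four irreps written with $\bowtie$.

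\section{Discussion}

The block form of an ultrametric matrix $M$ can be read off from (\ref{main}).
For any nonzero $f\in V_k$, the vectors $J_0f,\ldots,J_Rf$ span a subspace
invariant under $M$, and by Schur's lemma the matrix of $M$ in this basis
depends only on $k$. These are the longitudinal ($k=0$) and anomalous
($k\geq1$) blocks of size $R+1$. On each replicon space $W_{r;k,l}$ the
operator $M$ is a scalar, which may be computed from any one quadrupole $de$ of
that type:
\begin{equation}
\lambda(r;k,l)=\frac{(de,M\,de)}{4p_kp_l}.
\end{equation}
We have thus recovered the pattern of \cite{tdk}. The two factors of a
quadrupole correspond to the double Fourier transform used for the replicon
sector in \cite{dct}.

The proof is short because $E_dE_e$ has rank one on all of $\cQ$: a quadratic
monomial has just enough indices to meet two disjoint supports. This one fact
treats the three replicon families together, and distinguishes each replicon
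irrep from every other constituent, including those of different overlap. It is
then unnecessary to know the irreps of $H$ beforehand, to follow them from $R$
to $R+1$, or to classify the matrix elements of $M$.

The same argument applies in higher degree. A product of $t$ dipoles with
pairwise disjoint supports generates an irrep of multiplicity one in the span
of the square-free monomials of degree $t$. We have not attempted the complete
decomposition for $t>2$.

\appendix

\section{Comparison with the wreath product notation}
\label{names}

This appendix only attaches the names of \cite{bz} to the irreps found above,
and is not used in the proof of (\ref{main}). We need two standard facts.
First, the differences $y_a-y_b$ span the irrep $[m-1,1]$ of $S_m$, and $T$ is
the irrep $[m-2,2]$; these spanning vectors are the polytabloids that define
the two Specht modules \cite[\S4]{james}. For $R=0$ this identifies
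$V_0,V_1,W_{0;1,1}$ with the irreps $s,v_0,t_0$ of \cite{bz}. Second, a
representation that is a direct sum of subspaces permuted transitively by the
group is induced from the action on one subspace of its stabilizer
\cite[\S7.1]{serre}.

For $R\geq1$ write $H=G\wr S_m$, where $m=m_0$ and $G$ is the residual group of
one of the blocks $C_1,\ldots,C_m$ of level one. We mark the irreps of $G$ by a
hat; their level labels are lower by one. Let $F_i$ be distinct irreps of $G$,
and $K_i$ irreps of $S_{\lambda_i}$, with $\sum_i\lambda_i=m$. The symbol
$\langle F_1,K_1\rangle\sharp\langle F_2,K_2\rangle\sharp\cdots$ denotes the
representation of $H$ induced from the representation
$\bigotimes_i(F_i^{\otimes\lambda_i}\otimes K_i)$ of
$\prod_iG\wr S_{\lambda_i}$. Here $S_{\lambda_i}$ permutes the factors $F_i$
and acts on $K_i$. We have
\begin{align*}
V_1&=\langle s,[m-1,1]\rangle,\\
W_{0;1,1}&=\langle s,[m-2,2]\rangle,\\
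V_k&=\langle\hat V_{k-1},[1]\rangle\sharp\langle s,[m-1]\rangle&&(k>1),\\
W_{r;k,l}&=\langle\hat W_{r-1;k-1,l-1},[1]\rangle\sharp
  \langle s,[m-1]\rangle&&(r>0),\\
W_{0;1,l}&=\langle\hat V_{l-1},[1]\rangle\sharp\langle s,[m-2,1]\rangle
  &&(l>1),\\
W_{0;k,k}&=\langle\hat V_{k-1},[2]\rangle\sharp\langle s,[m-2]\rangle
  &&(k>1),\\
W_{0;k,l}&=\langle\hat V_{l-1},[1]\rangle\sharp
  \langle\hat V_{k-1},[1]\rangle\sharp\langle s,[m-2]\rangle&&(l>k>1).
\end{align*}
The first two lines follow from the first fact, since $G^m$ fixes every
$y_j=x_{C_j}$. The others follow from the second fact. In the third and fourth
lines the summands are the parts supported in the individual $C_j$. In the last
three they are the summands displayed in (\ref{pieces}): the space $Y_j$
carries the irrep $[m-2,1]$ of $S_{m-1}$, and exchanging $C_i$ with $C_j$
exchanges the two factors of $V_k(C_i)V_k(C_j)$ without a sign.

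Under the dictionary of Table \ref{tab}, these are the recursions by which the
symbols are defined in Appendices B and C of \cite{bz}. (The partition
$[m-2,1]$ of $m-1$ appears correctly in the inductive step there, and is
misprinted in the formulas for $R=1,2$.) The names therefore agree for every
$R$.

\section{The ratios 2 and 3}
\label{small}

Suppose only that every $m_r\geq2$. Section \ref{irreps} remains valid for the
types that occur. So does (\ref{block}), because for $m=2$ the splitting in
(\ref{rs}) holds trivially with $T=0$. The result changes in the following two
ways.
\begin{itemize}
\item If $m_r=3$, then $T=0$, and $W_{r;r+1,r+1}$ is absent.
\item If $m_r=2$, then $T=0$ and $Y_j=0$, so all the $W_{r;r+1,l}$ are absent.
Furthermore, $J_rf=0$ means that $f_\alpha=-f_\beta$ whenever $\alpha$ and
$\beta$ lie in the two different children of a block of level $r$. The kernel
of $J_r$ is thus $V_{r+1}$, and the multiplicity of this irrep drops from $R+1$
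to $R$.
\end{itemize}
All other multiplicities and dimensions are as in Table \ref{tab}.

\end{document}
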